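\documentclass[11pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\bm X}
\newcommand{\Y}{\bm Y}
\newcommand{\A}{\bm A}
\newcommand{\B}{\bm B}
\newcommand{\Q}{\bm Q}
\newcommand{\K}{\bm K}
\newcommand{\LL}{\bm L}
\newcommand{\W}{\bm W}
\newcommand{\I}{\bm I}
\newcommand{\cs}{\mathrm{cs}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\epsilon}{\varepsilon}

\title{An elementary proof of the guarantee for\\ approximate archetypal analysis}
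\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Archetypal analysis summarizes a dataset by a polytope inside its convex hull.
Han, Osting, Wang and Xu showed that the problem can be solved almost optimally after two randomized reductions, one of the dimension and one of the set of points from which the polytope is built.
We give a short, self-contained proof of their theorem.
The first reduction is analyzed through the ratio of two Gaussian variables, and the second through one use of Hoeffding's inequality and one supporting hyperplane.
No convergence theorem for Krylov methods and no singular value estimate for random matrices is needed.
The proof also removes three hypotheses of the theorem and improves its constants.
\end{abstract}

\section{Introduction}

Archetypal analysis (AA), due to Cutler and Breiman \cite{CB}, approximates data $x_1,\dots,x_N\in\R^d$ by mixtures of $k$ \emph{archetypes}, which are themselves mixtures of the data. The least possible error is
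\begin{equation}\label{eq:aa}
\opt(\X)=\min_{\A\in\R_\cs^{N\times k},\ \B\in\R_\cs^{k\times N}}\frac1{\sqrt N}\|\X-\X\A\B\|_F,
\qquad \X=[x_1,\dots,x_N],
\end{equation}
where the subscript $\cs$ means that every column is a probability vector.

This problem is expensive when $d$ and $N$ are large.
Han, Osting, Wang and Xu \cite{HOWX} project the data to $p$ dimensions by a block Krylov method, and then build the archetypes from those points that most often maximize a random linear function.
Their main result \cite[Theorem 5.1]{HOWX} says that, with high probability, few points are kept and the error is at most $(1+\epsilon)(\opt(\X)+8\sigma_{p+1}(\X))$.
The aim of this paper is a simpler proof of that result, for the same algorithm.

\subsection{Related work}

A survey of AA is given in \cite{survey}.
The only earlier proof of the theorem that we know is the one in \cite{HOWX}.
For the first reduction, it invokes the block Krylov theorem of Musco and Musco \cite{MM}, extended to an arbitrary failure probability through bounds on the extreme singular values of Gaussian matrices, among them \cite{RV}.
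For the second, it shows that sampling identifies exactly the vertices of largest curvature, which requires a gap between curvatures.
It then invokes a geometric theorem of Graham and Oberman \cite[Theorem 3.4]{GO}.

Several ideas used below are borrowed.
Combining the starting vectors so as to isolate one eigenvector is classical in subspace iteration \cite[Chapter 5]{Saad}.
Ratios of Gaussian coordinates are familiar from the power method with one random starting vector; see \cite[Section 3.1]{KT} for that method.
Our coefficients $c_{ij}$ are the entries of the matrix $\bm\Omega_2\bm\Omega_1^\dagger$ whose norm is studied in \cite{HMT,Gu,WT}.
The truncation to rank $p$ is handled as in \cite{HMT}, and splitting the cost along a projection is standard for $k$-means \cite{Cohen}.
The idea that a poor approximation of the hull misses a whole cap of directions is from \cite{GO}, with a one-vertex version in \cite{DS}; both use a cap estimate from \cite{Ball}.
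Finally, controlling a data-dependent set by controlling all small sets is a standard device in learning theory \cite{Occam}.

\subsection{Contributions of this paper}

The proof rests on three simplifications.
\begin{itemize}
\item The part of the data discarded by the projection needs to be paid for only once.
A low-rank approximation within a factor $4$ of the best is therefore enough.
This is much less than \cite{MM} provides, and it follows from one identity and the tail of a scalar Cauchy variable.
\item The vertices of largest curvature need not be identified.
The algorithm selects a smallest set that passes an empirical test, so its size is bounded by that of any set that passes.
This removes the ranking argument of \cite{HOWX}, and with it the gap.
\item The geometric estimate follows from one supporting hyperplane and the concavity of the sine.
The reduction to a single deleted vertex and the comparison of cones in \cite{GO} are not needed, nor is non-degeneracy.
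\end{itemize}
Beyond basic linear algebra, convexity and probability, the proof uses only Hoeffding's inequality \cite{Hoeffding}: the frequency of an event in $M$ independent trials differs from its probability by more than $t$ with probability at most $2e^{-2Mt^2}$.

\subsection{Outline}

Section \ref{sec:alg} recalls the algorithm.
Sections \ref{sec:dim} and \ref{sec:card} treat the two reductions; each begins with the effect of the reduction on the objective and ends with a probabilistic estimate.
Section \ref{sec:main} states and proves the main theorem.

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and $R=\max_j\|x_j\|_2$, and assume $R>0$.
The singular values $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ of a matrix are continued by zeros, and $\|\cdot\|_2$ is the Euclidean or spectral norm.
For a matrix $\Y$, the convex hull of its columns is $\co(\Y)$, and $\Y_T$ consists of the columns indexed by $T$.
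A pair $(\A,\B)$ as in \eqref{eq:aa} is \emph{feasible}, and $(\A_\star,\B_\star)$ is a minimizer.
We say that $\A$ is \emph{supported on} $T$ if its rows outside $T$ vanish.
Logarithms are natural, and $0<\delta<1$ throughout.

\section{An approximate algorithm for archetypal analysis}\label{sec:alg}

The following is \cite[Algorithm 4]{HOWX}, where our $\Y$ is called $\widetilde{\X}$.

\begin{algo}[Approximate archetypal analysis]\label{alg}
The input consists of $\X$, a tolerance $\eta>0$, and positive integers $k,p,s,M$ with $p\le d$ and $p<N$.
\begin{enumerate}
\item Draw $\bm S\in\R^{N\times p}$ with independent standard normal entries. Let $\Q$ be the orthonormal factor in a QR decomposition of
\[
\K=[\X\bm S,\ (\X\X^T)\X\bm S,\ \dots,\ (\X\X^T)^{s-1}\X\bm S].
\]
\item Let $\W$ consist of $p$ leading left singular vectors of $\Q^T\X$. Put $\LL=\Q\W$ and $\Y=\LL^T\X=[y_1,\dots,y_N]$.
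\item Draw $M$ independent uniform directions from the unit sphere $\mathbb S^{p-1}$. The \emph{winner} of a direction $\xi$ is the index $j$ maximizing $\xi^Ty_j$ (the least one, in case of a tie). For $D\subseteq[N]$, let $\widehat\kappa(D)$ be the fraction of the $M$ directions whose winner lies in $D$.
\item List the indices by decreasing number of wins. Let $T_0$ be the shortest nonempty initial segment with $\widehat\kappa(T_0)>1-\eta/3$, and $T$ the initial segment of length $\max\{|T_0|,p+1\}$.
\item Return a minimizer $(\widetilde\A,\widetilde\B)$ of $\|\Y-\Y\A\B\|_F$ over feasible pairs with $\A$ supported on $T$.
\end{enumerate}
\end{algo}

The columns of $\LL$ are orthonormal. In particular, $\|y_j\|_2\le R$ for all $j$.

\section{Data dimensionality reduction}\label{sec:dim}

We begin by comparing the objectives for $\X$ and $\Y$.

\begin{lemma}\label{lem:proj}
Every feasible pair $(\A,\B)$ satisfies
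\[
\|\Y-\Y\A\B\|_F\le\|\X-\X\A\B\|_F\le\|\Y-\Y\A\B\|_F+\sqrt{2N}\,\|\X-\LL\Y\|_2 .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\LL^T$ is a contraction.
Each column of $\I-\A\B$ is a difference $a-b$ of probability vectors, and $\|a-b\|_2^2\le\|a\|_2^2+\|b\|_2^2\le2$.
Hence $\|\I-\A\B\|_F\le\sqrt{2N}$.
Multiplying $\X=\LL\Y+(\X-\LL\Y)$ on the right by $\I-\A\B$ gives the second inequality.
\end{proof}

To bound $\X-\LL\Y$, we exhibit a vector in the range of $\K$ close to each dominant singular vector.

\begin{theorem}\label{thm:krylov}
If $s\ge3\log(N/\delta)$, then $\|\X-\LL\Y\|_2\le4\sigma_{p+1}(\X)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $\X=\sum_{j\le\min\{d,N\}}\sigma_ju_jv_j^T$ be a singular value decomposition, and put $\sigma=\sigma_{p+1}$.
The vectors $g_j=\bm S^Tv_j$ are independent standard Gaussian vectors in $\R^p$.
For each $i\le p$, choose a unit vector $w_i$ orthogonal to the $p-1$ vectors $g_j$, $j\in[p]\setminus\{i\}$, and depending only on them.
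Almost surely $g_i^Tw_i\ne0$, and
\begin{equation}\label{eq:identity}
\frac{(\X\X^T)^{s-1}\X\bm Sw_i}{g_i^Tw_i}
=\sigma_i^{2s-1}u_i+\sum_{j>p}c_{ij}\,\sigma_j^{2s-1}u_j,
\qquad c_{ij}=\frac{g_j^Tw_i}{g_i^Tw_i}.
\end{equation}
Given $w_i$, each $c_{ij}$ is a ratio of two independent standard normal variables, so
$\PP[|c_{ij}|>t]=\frac2\pi\arctan\frac1t\le\frac1t$.
There are at most $N^2/4$ pairs $i\le p<j$.
By a union bound with $t=N^2/\delta$, with probability at least $1-\delta$,
\begin{equation}\label{eq:cauchy}
\sum_{i\le p<j}|c_{ij}|\le\frac{N^4}{4\delta}\le4^{s-1},
\end{equation}
where the last step uses $3\log4>4$.

The projection $\bm P=\I-\Q\Q^T$ annihilates the left side of \eqref{eq:identity}.
If $\sigma_i>2\sigma$, then $i\le p$, and applying $\bm P$ and dividing by $\sigma_i^{2s-2}$ gives
\[
\|\sigma_i\bm Pu_i\|_2\le4^{1-s}\sigma\sum_{j>p}|c_{ij}| .
\]
By \eqref{eq:cauchy}, the terms of $\bm P\X=\sum_i\sigma_i\bm Pu_iv_i^T$ with $\sigma_i>2\sigma$ have total norm at most $\sigma$.
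The sum of the remaining terms has spectral norm at most $2\sigma$.
Thus $\|\bm P\X\|_2\le3\sigma$, and by the choice of $\W$,
\[
\|\X-\LL\Y\|_2\le\|\bm P\X\|_2+\|\Q(\I-\W\W^T)\Q^T\X\|_2
\le3\sigma+\sigma_{p+1}(\Q^T\X)\le4\sigma. \qedhere
\]
\end{proof}

\section{Representation cardinality reduction}\label{sec:card}

In this section $\Y$ is fixed, and only the directions are random.

\begin{definition}\label{def}
For a nonempty set $D\subseteq[N]$, the \emph{curvature} $\kappa(D)$ is the probability that the winner of a uniform direction lies in $D$. We also set
\[
\rho(D)=\max_{y\in\co(\Y)}\dist\bigl(y,\co(\Y_D)\bigr),
\qquad
q=\min\Bigl\{|D|:\ D\neq\emptyset,\ \kappa(D)\ge1-\frac\eta{18}\Bigr\}.
\]
\end{definition}

Restricting the archetypes to $\co(\Y_D)$ raises the normalized error by at most $\rho(D)$.

\begin{lemma}\label{lem:move}
For every feasible pair $(\A,\B)$ there is $\A'\in\R_\cs^{N\times k}$, supported on $D$, with
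\[
\|\Y-\Y\A'\B\|_F\le\|\Y-\Y\A\B\|_F+\sqrt N\rho(D).
\]
\end{lemma}

\begin{proof}
Move each column of $\Y\A$ to its nearest point in $\co(\Y_D)$, and write the result as $\Y\A'$.
The columns of $\Y\A-\Y\A'$ have norm at most $\rho(D)$.
So do the $N$ columns of $(\Y\A-\Y\A')\B$, being convex combinations of them.
\end{proof}

In turn, $\rho(D)$ is controlled by curvature. The next lemma is a version of \cite[Theorem 3.4]{GO}.

\begin{lemma}\label{lem:cap}
If $\lambda>0$ and $\rho(D)\ge\lambda\pi R$, then $\kappa(D)\le1-\lambda^{p-1}/2$.
\end{lemma}

\begin{proof}
Note that $\lambda<1$, since $\rho(D)\le2R$.
Let $y$ attain the maximum defining $\rho(D)$, let $z$ be its nearest point in $\co(\Y_D)$, and put $\nu=(y-z)/\rho(D)$.
For $j\in D$ we have $\nu^T(y_j-z)\le0$, that is, $\nu^T(y-y_j)\ge\rho(D)$.
If a unit vector $\xi$ makes an angle less than $\lambda\pi/2$ with $\nu$, then
\[
\xi^T(y-y_j)\ge\rho(D)-2R\|\xi-\nu\|_2>0\qquad\text{for all }j\in D.
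\]
As $y\in\co(\Y)$, the winner of $\xi$ is not in $D$.
For $p=1$ these directions have probability $1/2$.
For $p\ge2$ the angle has density proportional to $\sin^{p-2}\theta$ on $[0,\pi]$, so they have probability
\[
\frac{\int_0^{\lambda\pi/2}\sin^{p-2}\theta\,d\theta}{\int_0^{\pi}\sin^{p-2}\theta\,d\theta}
=\frac{\lambda\int_0^{\pi/2}\sin^{p-2}(\lambda\theta)\,d\theta}{2\int_0^{\pi/2}\sin^{p-2}\theta\,d\theta}
\ge\frac{\lambda^{p-1}}2,
\]
because $\sin(\lambda\theta)\ge\lambda\sin\theta$ by concavity.
\end{proof}

It remains to show that $T$ is small and has large curvature. We bound the size first, so that one event gives both claims.

\begin{theorem}\label{thm:sample}
If $M\ge18q^2\eta^{-2}\log(2N/\delta)$, then with probability at least $1-\delta$,
\[
|T|\le\max\{q,p+1\}\qquad\text{and}\qquad\kappa(T)>1-\eta/2 .
\]
\end{theorem}

\begin{proof}
By Hoeffding's inequality, outside an event of probability at most $2Ne^{-M\eta^2/(18q^2)}\le\delta$, we have $|\widehat\kappa(\{j\})-\kappa(\{j\})|\le\eta/(6q)$ for all $j\in[N]$. Then
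\begin{equation}\label{eq:uniform}
|\widehat\kappa(D)-\kappa(D)|\le\eta/6\qquad\text{whenever }|D|\le q .
\end{equation}
A set $D$ attaining the minimum that defines $q$ has $\widehat\kappa(D)\ge1-\eta/18-\eta/6>1-\eta/3$.
The first $q$ indices of the list in step 4 have at least as many wins as $D$, so $|T_0|\le q$.
Hence \eqref{eq:uniform} applies to $T_0$ itself, and $\kappa(T)\ge\kappa(T_0)>1-\eta/3-\eta/6=1-\eta/2$.
\end{proof}

\section{The guarantee for approximate AA}\label{sec:main}

We now combine the two reductions. As in the proof in \cite{HOWX}, the number $q$ refers to the projected points $\Y$, on which the sampling is performed; see Remark \ref{rem:q}.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$, and run Algorithm \ref{alg} with
\begin{equation}\label{eq:param}
s\ge3\log\frac N\delta,\qquad
\eta=\left(\frac{\epsilon\opt(\X)}{\sqrt2\,\pi R}\right)^{p-1},\qquad
M\ge\frac{18q^2}{\eta^2}\log\frac{2N}\delta .
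\end{equation}
Then, with probability at least $1-2\delta$, we have $|T|\le\max\{q,p+1\}$ and
\begin{equation}\label{eq:main}
\frac1{\sqrt N}\|\X-\X\widetilde\A\widetilde\B\|_F\le(1+\epsilon)\opt(\X)+6\sigma_{p+1}(\X).
\end{equation}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 5.1]{HOWX}.
That theorem has the same $\eta$ (so both presuppose $\opt(\X)>0$), the same probability and the same bound on $|T|$.
Its error bound is the larger quantity $(1+\epsilon)(\opt(\X)+8\sigma_{p+1}(\X))$.
It requires $s\ge C\log(N/\delta)$ for an unspecified absolute constant $C$, and
\[
M\ge\max\left\{\frac{324q^2}{\eta^2},\frac4{\Delta^2}\right\}\log\frac{3N}{\sqrt\delta},
\]
where $\Delta$ is the gap between the $q$-th and $(q+1)$-st largest curvatures of single points.
This implies our condition on $M$, because $324\log(3N/\sqrt\delta)=162\log(9N^2/\delta)$.
Its three further hypotheses, namely $\Delta>0$, $p\gtrsim\log(1/\delta)$ and general position of the data, are not needed here.
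\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:krylov} and then, conditionally on $\bm S$, Theorem \ref{thm:sample}.
With probability at least $1-2\delta$ the conclusions of both hold, including the bound on $|T|$.
Put $\lambda=\epsilon\opt(\X)/(\sqrt2\pi R)$, so that $\kappa(T)>1-\lambda^{p-1}/2$.
Lemma \ref{lem:cap} gives $\rho(T)<\lambda\pi R\le\epsilon\opt(\X)$.
By the minimality of $(\widetilde\A,\widetilde\B)$, Lemma \ref{lem:move} and the first inequality of Lemma \ref{lem:proj},
\[
\|\Y-\Y\widetilde\A\widetilde\B\|_F
\le\|\Y-\Y\A_\star\B_\star\|_F+\sqrt N\rho(T)
\le\sqrt N(1+\epsilon)\opt(\X).
\]
By the second inequality of Lemma \ref{lem:proj}, replacing $\Y$ by $\X$ on the left adds at most $4\sqrt{2N}\,\sigma_{p+1}(\X)$.
Since $4\sqrt2<6$, this proves \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:q}
The number $q$ depends on $\bm S$ through $\Y$.
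The proof allows $M$ to be fixed in advance or chosen after step 2.
In either case, it bounds by $2\delta$ the probability that \eqref{eq:param} holds and a conclusion fails.

The statement in \cite{HOWX} leaves implicit that $q$ is computed from $\Y$, but it would be false with $\X$ in its place.
Take $p\ge2$, $d=p+1$, $k=1$, and $\epsilon$ such that $\eta=1/2$.
Let the data be $\pm He_{p+1}$ together with $n>H^2$ copies of each of $\pm e_1,\dots,\pm e_p$, where the $e_i$ are the coordinate vectors.
For large $H$ the first two points carry almost all the curvature of $\X$, which would give $q=2$.
However, $\K$ almost surely spans $\R^d$, so $\LL$ spans the first $p$ coordinates and $\co(\Y)$ has $2p$ vertices of equal curvature.
Any $p+1$ indices then have curvature at most $3/4<1-\eta/3$, so $\PP[|T|>p+1]\to1$ as $M\to\infty$.
The same holds after a small perturbation of the data into general position.
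\end{remark}

\begin{thebibliography}{99}

\bibitem{survey}
A. Alcacer, I. Epifanio, S. Mair and M. M{\o}rup.
A survey on archetypal analysis. arXiv:2504.12392, 2025.

\bibitem{Ball}
K. Ball.
An elementary introduction to modern convex geometry.
In \emph{Flavors of Geometry}, MSRI Publ. 31, 1--58, 1997.

\bibitem{Occam}
A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth.
Occam's razor. \emph{Inform. Process. Lett.} 24 (1987), 377--380.

\bibitem{Cohen}
M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu.
Dimensionality reduction for $k$-means clustering and low rank approximation.
In \emph{Proc. 47th ACM Symposium on Theory of Computing}, 163--172, 2015.

\bibitem{CB}
A. Cutler and L. Breiman.
Archetypal analysis. \emph{Technometrics} 36 (1994), 338--347.

\bibitem{DS}
A. Damle and Y. Sun.
A geometric approach to archetypal analysis and nonnegative matrix factorization.
\emph{Technometrics} 59 (2017), 361--370.

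\bibitem{GO}
R. Graham and A. M. Oberman.
Approximate convex hulls: sketching the convex hull using curvature. arXiv:1703.01350, 2017.

\bibitem{Gu}
M. Gu.
Subspace iteration randomization and singular value problems.
\emph{SIAM J. Sci. Comput.} 37 (2015), A1139--A1173.

\bibitem{HMT}
N. Halko, P.-G. Martinsson and J. A. Tropp.
Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions.
\emph{SIAM Rev.} 53 (2011), 217--288.

\bibitem{HOWX}
R. Han, B. Osting, D. Wang and Y. Xu.
Probabilistic methods for approximate archetypal analysis.
\emph{Inf. Inference} 12 (2023), 466--493. Numbering follows arXiv:2108.05767.

\bibitem{Hoeffding}
W. Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{KT}
A. Kireeva and J. A. Tropp.
Randomized matrix computations: themes and variations. arXiv:2402.17873, 2024.

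\bibitem{MM}
C. Musco and C. Musco.
Randomized block Krylov methods for stronger and faster approximate singular value decomposition.
In \emph{Advances in Neural Information Processing Systems} 28, 1396--1404, 2015.

\bibitem{RV}
M. Rudelson and R. Vershynin.
The Littlewood--Offord problem and invertibility of random matrices.
\emph{Adv. Math.} 218 (2008), 600--633.

\bibitem{Saad}
Y. Saad.
\emph{Numerical Methods for Large Eigenvalue Problems}, second edition. SIAM, 2011.

\bibitem{WT}
C. Wang and A. Townsend.
Beyond singular value gaps in randomized subspace approximation. arXiv:2603.01191, 2026.

\end{thebibliography}

\end{document}
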